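# The Synchronization Power of SGD in the Cluster-Based Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized stochastic gradient descent (SGD) must bring processes close to each other, at a point where the gradient is small. Attiya and Schiller achieve this in expectation by using approximate agreement. This paper asks the converse question: which coordination problems can be solved with a black box that always meets both requirements?

For smooth cost functions that are bounded below, the box solves consensus, even in dimension one. For regularized functions, such as those with weight decay, its consensus number is 1, and no number of boxes solves $k$-set agreement with $k$ crashes. Yet the box has no deterministic implementation that tolerates one crash.

We determine exactly which colorless tasks regularized boxes solve. With total dimension $d$, they are the tasks that satisfy the condition of the asynchronous computability theorem after $d$ *suspensions*. In particular, loop agreement is solvable exactly when the loop is null-homologous, and the dimension induces an infinite strict hierarchy. When the dimension is unrestricted, solvability is decidable, although it is undecidable with registers alone.

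## 1 Introduction

In *decentralized optimization*, processes look for a minimum of a cost function $Q:\mathbb R^d\to\mathbb R$, whose gradient each of them knows only approximately. When $Q$ is not convex, they settle for an approximately stationary point. Attiya and Schiller [3] state two requirements on the outputs. *External convergence* asks that the gradient be small at each output, and *internal convergence* asks that the outputs be close together.

Their algorithm for non-convex functions meets both requirements in expectation. It uses *multidimensional approximate agreement* (MDAA), and a random iteration number that all processes receive in advance. This leaves open how much synchronization the problem itself contains.

We measure this in the usual way [15]. We treat the problem as a shared object whose guarantees hold in every execution, and ask what deterministic algorithms can do with it. We call it an *SGD object*.

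*The first result* (Theorem 1) concerns the function class of [3]: smooth and bounded below. For this class, a one-dimensional SGD object solves consensus.

*The second and main result* (Theorems 2 and 3) concerns *regularized* functions, whose gradient does not point inward outside some ball. Recall that a colorless task is solvable with registers exactly when a suitable continuous map sends inputs $\theta$ to outputs [16]. We show that with regularized objects of total dimension $d$, the map may also depend on a solution $x$ of $d$ equations $\Phi(\theta,x)=0$ in $d$ unknowns. We call such a pair of equations and map a *$d$-span*.

A task with a $d$-span is solved by one MDAA instance and one SGD object. Conversely, every algorithm yields a span, in whatever order its processes access the objects.

*The third group of results* (Section 7) identifies spans with maps into $d$-fold suspensions. Regularized objects therefore remove exactly the topological obstructions that disappear under suspension. With $f$ crashes, this gives the following picture.

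| | No objects | Regularized SGD | Unregularized SGD |
|---|---|---|---|
| $k$-set agreement, $k\le f$ | unsolvable | unsolvable | solvable |
| Loop agreement, $f\ge2$ | iff null-homotopic | iff null-homologous | solvable |
| Solvability of colorless tasks, $f\ge 2$ | undecidable | decidable | all solvable |

Two difficulties arise. An SGD object finds zeros only of gradients, while $\Phi$ is arbitrary. We replace $\Phi$ by a gradient whose additional zeros lie in small isolated sets, on which processes can agree exactly. In the other direction, the input to one object may depend on the output of another, in an order that varies between executions. We guess all the outputs in advance, and use algebraic independence to show that a consistent guess blocks at most $f$ processes.

## 2 Related Work

The impossibility result of [3] concerns system partitions, and assumes that the algorithm preserves the output distribution of sequential SGD. Byzantine learning with heterogeneous data and guarantees in expectation is equivalent to averaging agreement [9]. An impossibility result for asynchronous function optimization appears in [26]. We know of no earlier study of agreement on stationary points as a shared object.

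The case $d=0$ of our characterization is the colorless *asynchronous computability theorem*; see [16], and [2, 25] for recent work on approximate agreement in this setting. Its condition is undecidable [11, 17]. Homology gives necessary conditions for solvability [14, 18]. Ours is a related condition in stable homotopy, and it is both necessary and sufficient for a natural object.

Several families of tasks weaker than consensus are known. *Manifold tasks* cannot solve set agreement in an iterated model [12]. *Loop agreement* and *rendezvous* tasks have been classified under reductions that make one call to another task [19, 22]. Our impossibility result allows any number of objects and assumes no round structure.

The proofs draw on several earlier ideas. The persistence of fixed points in families is due to Browder [6], and Dold's fixed point transfer [7] is the topological idea behind Lemma 6. Lemma 2 is the cross-section argument of Bowen and Walters [5]. Lemma 3 is an elementary relative of wrinkling [8] and of Parusiński's theorem on gradient fields [24]. In Section 6 each unresolved tie stops one process, as in the BG simulation [4], and a near tie causes a long delay, as in an arbiter [21].

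## 3 Preliminaries

### 3.1 Model of Computation

We use the cluster-based model of [3]. Its $n$ asynchronous processes exchange messages over reliable links, and the members of each cluster also share read/write registers. At most $f$ processes crash, where $1\le f<n$. Let $f^*$ be the largest integer such that the clusters of any $n-f^*$ processes contain a majority of the processes. With a single cluster $f^*=n-1$, so wait-free shared memory is a special case. Algorithms are deterministic, and local computation is unrestricted.

If $f\le f^*$, then for every $q>0$ there is an algorithm $\mathsf{MDAA}(\cdot,q)$ with the following properties [3, Section 6]. Its outputs lie in the convex hull of its inputs, and their squared diameter is at most $q$ times that of the inputs. Norms are Euclidean unless indicated otherwise.

### 3.2 SGD Objects

An *SGD object* has a dimension $d\ge1$ and positive parameters $L,\epsilon,\delta,\sigma$, with $2\sigma<\sqrt\epsilon$. Each process $i$ may invoke it once, with a function $Q^i:\mathbb R^d\to\mathbb R$ that is bounded below and has an $L$-Lipschitz gradient. We think of $Q^i$ as the cost function as estimated by $i$. The callers must keep the *promise*
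$$\|\nabla Q^i(x)-\nabla Q^j(x)\|\le\sigma\qquad\text{for all } i,j,x .$$
Every nonfaulty caller $i$ receives a point $x^i$. The responses are arbitrary, subject to
$$\|\nabla Q^j(x^i)\|^2\le\epsilon\ \ \text{(external convergence)},\qquad \|x^i-x^j\|^2\le\delta\ \ \text{(internal convergence)}.$$
Consensus implements this object: each process proposes a point where its own gradient has norm at most $\sqrt\epsilon-\sigma$.

A *regularized* object also has a radius $R>0$, and its inputs must satisfy
$$\langle\nabla Q^i(x),x\rangle\ge0\qquad\text{whenever }\|x\|\ge R. \tag{1}$$
For example, a loss with bounded gradient plus a weight decay term $\frac\lambda2\|x\|^2$ satisfies (1) for large $R$.

### 3.3 Tasks and Spans

A *colorless task* $(I,O,\Delta)$ consists of finite simplicial complexes $I$ and $O$, and a monotone map $\Delta$ from the simplices of $I$ to nonempty subcomplexes of $O$. An algorithm *solves* the task if the following hold whenever the inputs of the participants form a simplex $s$ of $I$:

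- It invokes its objects only as permitted above.
- Its outputs form a simplex of $\Delta(s)$.
- If at most $f$ processes crash, all the others output.

We identify a complex with its geometric realization. A point $\theta$ is then a probability vector on the vertices, whose support $\operatorname{supp}\theta$ is a simplex, and a vertex $v$ is the unit vector $e_v$. Throughout, $V$ is the vertex set of $I$, and $X\subseteq\mathbb R^V$ is the union of the simplices of $I$ of dimension at most $f$.

**Definition 1.** A *$d$-span* consists of

- a continuous map $\Phi:X\times\mathbb R^d\to\mathbb R^d$ such that $\Phi(\theta,x)-x$ is bounded, and
- a continuous map $h:Z\to O$, where $Z=\Phi^{-1}(0)$, such that $h(\theta,x)\in\Delta(\operatorname{supp}\theta)$.

The set $Z$ is compact. A $0$-span is a continuous map $X\to O$ that sends each simplex $s$ into $\Delta(s)$. A $d$-span gives a $(d+1)$-span, by adding the equation $x_{d+1}=0$.

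## 4 Unregularized Cost Functions

In a family of periodic functions, stationary points can vanish in one place and appear in another without passing in between. This suffices for consensus.

**Theorem 1.** *If $f\le f^*$, then one SGD object of dimension one, with any parameters, solves binary consensus.*

*Proof.* Let $b\ge0$ be a smooth function with period 1 and mean 1, which vanishes at distance at least $1/8$ from $\mathbb Z$. For $\theta\in[0,1]$, define $Q_\theta$ by $Q_\theta(0)=0$ and
$$Q_\theta'(x)=2\sqrt\epsilon\,\big[(1-\theta)\,b(x/\kappa)+\theta\, b(x/\kappa-\tfrac12)-1\big].$$
The derivative is periodic with mean zero, so $Q_\theta$ is bounded. Take $\kappa>4\sqrt\delta$ large enough that $Q'_\theta$ is $L$-Lipschitz.

Process $i$ runs MDAA on its input bit, obtains $\theta^i$, and invokes the object with $Q_{\theta^i}$. For small $q$ the promise holds. By external convergence, one of the first two terms in the bracket is positive at $x^i$.

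If the first is positive, then $\theta^i<1$ and $x^i/\kappa$ is within $1/8$ of $\mathbb Z$, and the process decides 0. Otherwise $\theta^i>0$ and $x^i/\kappa$ is within $1/8$ of $\mathbb Z+\frac12$, and it decides 1. By convexity of MDAA, the decision is some process's input. Different decisions would require responses at distance at least $\kappa/4>\sqrt\delta$. ∎

## 5 Regularized Cost Functions

Fix a $d$-span $(\Phi,h)$. We first turn $h$ into a decision rule that tolerates small errors.

**Lemma 1.** *There are finitely many bounded open sets $U_j\subseteq X\times\mathbb R^d$, and vertices $o_j$ of $O$, such that for all small enough $\gamma>0$:*

*(a) Every $p$ with $\|\Phi(p)\|\le\gamma$ lies in some $U_j$.*

*(b) If $s$ is a simplex of $X$ and $P\subseteq s\times\mathbb R^d$ has diameter at most $\gamma$, then $\{o_j:U_j\cap P\ne\emptyset\}$ is empty or a simplex of $\Delta(s)$.*

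*Proof.* Let $O$ have $N$ vertices. Choose $r>0$ so that each coordinate of $h(z)-h(z')$ is smaller than $1/N$ in absolute value when $\|z-z'\|\le3r$. For $z=(\theta,x)\in Z$, let $o_z$ be a vertex of weight at least $1/N$ in $h(z)$. Let $U_z$ consist of the points $(\theta',x')$ at distance less than $r$ from $z$ with $\operatorname{supp}\theta'\supseteq\operatorname{supp}\theta$.

Keep finitely many of these open sets that cover $Z$. Since $\{\|\Phi\|\le1\}$ is compact, (a) holds for small $\gamma$.

For (b), let $\gamma\le r$, and suppose that $U_z$ and $U_{z'}$ meet $P$. Then $\|z-z'\|\le3r$, so $o_{z'}\in\operatorname{supp}h(z)$. Moreover, $h(z)\in\Delta(\operatorname{supp}\theta)\subseteq\Delta(s)$. ∎

It remains to agree on a zero of $\Phi$. Minimizing $\|\Phi\|^2$ does not work, since its other stationary points are not under our control. Instead, we build a function that increases along the flow of a smooth version of $\Phi$, except near zeros and on small sets where it drops back. The following lemma supplies these sets. It is proved in Appendix A.

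**Lemma 2.** *Let $\varphi_t$ be the flow of a smooth Lipschitz vector field on a Euclidean space. Let $K$ be a compact set on which the field has no zero, and let $\gamma>0$. There are finitely many pairwise disjoint compact sets, each of diameter less than $\gamma$, whose union meets $\{\varphi_t(p):0\le t\le1\}$ for every $p\in K$.*

**Lemma 3.** *Let $d\ge1$ and $0<\gamma<1$. There are a smooth function $Q$ on $\mathbb R^V\times\mathbb R^d$, equal to $\|x\|^2/2$ outside a compact set, and pairwise disjoint compact sets $W,S_1,\dots,S_m\subseteq X\times\mathbb R^d$, such that:*

*(a) Every zero of $\nabla_xQ$ in $X\times\mathbb R^d$ lies in one of these sets.*

*(b) $\|\Phi\|<\gamma$ on $W$, and each $S_l$ has diameter less than $\gamma$.*

*Proof.* Let $M=\sup\|\Phi-x\|$. By extending, mollifying and cutting off $\Phi-x$, we obtain a smooth compactly supported map $u:\mathbb R^V\times\mathbb R^d\to\mathbb R^d$ with three properties:

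- $\|u\|\le M$ everywhere;
- $u=0$ when $\|x\|\ge M+2$;
- $\|x+u-\Phi\|\le\gamma/4$ when $\theta\in X$ and $\|x\|\le M+1$.

Put $g=x+u$. On $X\times\mathbb R^d$, the bound $\|g\|\le\gamma/2$ forces $\|x\|\le M+1$, so
$$\|g\|\le\gamma/2\quad\Longrightarrow\quad\|\Phi\|<\gamma. \tag{2}$$

Let $\varphi_t$ be the flow of the field $(0,g)$, and let $K=X\times\{\|x\|\le M+2\}$. Choose $\gamma'\le\gamma$ so that $g$ varies by at most $\gamma/4$ on sets of diameter $\gamma'$. Apply Lemma 2 to $K\cap\{\|g\|\ge\gamma/8\}$ and $\gamma'$. Enlarge the resulting sets to pairwise disjoint compact neighborhoods $S_l$, still of diameter less than $\gamma'$. Let $W_0=\{\|g\|\le\gamma/4\}$.

Take a smooth compactly supported $b\ge0$ that vanishes outside $W_0\cup\bigcup_lS_l$, and is positive on $K\cap\{\|g\|\le\gamma/8\}$ and on the sets given by Lemma 2. Then $\bar b(p)=\int_0^1b(\varphi_t(p))\,dt$ is positive on $K$. Hence, for a large constant $C$, we have $\langle x,g\rangle+C\bar b>0$ on $K$. This inequality also holds on the rest of $X\times\mathbb R^d$, where $g=x$.

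Define
$$Q(\theta,x)=\tfrac12\|x\|^2+C\int_0^1(1-t)\,b(\varphi_t(\theta,x))\,dt .$$
Differentiating along the flow and integrating by parts gives
$$\langle\nabla_xQ,g\rangle=\langle x,g\rangle+C\bar b-Cb .$$
Thus $b>0$ at every zero of $\nabla_xQ$ in $X\times\mathbb R^d$.

Finally, intersect all the sets with $X\times\mathbb R^d$ and discard the empty $S_l$. Let $W$ be the union of $W_0$ and those $S_l$ that meet it, and keep the other $S_l$. Then $\|g\|\le\gamma/2$ on $W$, and (2) applies. ∎

We now set the parameters of the algorithm. Apply Lemmas 1 and 3 with the same $\gamma\le1/(2|V|)$. For each $S_l$, fix a vertex $v_l$ that has weight at least $1/|V|$ at some point of $S_l$.

Choose $0<\rho<\gamma$ so that the sets $W,S_1,\dots,S_m$ are more than $3\rho$ apart, and $\|\Phi\|\le\gamma$ within distance $\rho$ of $W$. Since $\nabla_xQ=x$ outside a compact set, there is $\epsilon_0>0$ such that every point of $X\times\mathbb R^d$ with $\|\nabla_xQ\|\le\epsilon_0$ is within $\rho$ of one of these sets. Let $L_0$ be a Lipschitz constant of $\nabla_xQ$ in $(\theta,x)$, and set
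$$\beta=\frac{\sqrt\epsilon}{\epsilon_0},\qquad \kappa=\max\Big\{\frac{\beta L_0}{L},\frac{2\sqrt\delta}{\rho}\Big\},\qquad \sqrt{2q}=\min\Big\{\frac\rho2,\frac{\sigma}{\beta L_0}\Big\}.$$

**Algorithm 1** (solving a task from a $d$-span; code for process $i$).

1. If $i\le f+1$, broadcast the input.
2. Wait for one broadcast value $v$.
3. $\theta^i\gets\mathsf{MDAA}(e_v,q)$.
4. Invoke the SGD object with $x\mapsto\beta\kappa\,Q(\theta^i,x/\kappa)$, and receive $x^i$.
5. $p^i\gets(\theta^i,x^i/\kappa)$.
6. If $p^i$ is within $\rho$ of some $S_l$, output the first vertex of $\Delta(v_l)$, in a fixed order.
7. Otherwise, output $o_j$ for the first $U_j$ that contains $p^i$.

**Theorem 2.** *Let $f\le f^*$. A task with a $d$-span is solvable with one regularized SGD object of dimension $d$, with any parameters $L,\epsilon,\delta,\sigma$ and a large enough radius. For $d=0$, no object is needed.*

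*Proof.* One of the first $f+1$ processes is nonfaulty, so Line 2 terminates. The broadcast values form a simplex $s$ of $X$, and it suffices to show that the outputs form a simplex of $\Delta(s)$.

The points $\theta^i$ lie in $s$, and are within $\sqrt{2q}$ of each other. The function in Line 4 has gradient $\beta\nabla_xQ(\theta^i,x/\kappa)$. By the choice of $\kappa$ and $q$, this gradient is $L$-Lipschitz and the promise holds. Outside a fixed ball the function is a positive multiple of $\|x\|^2$, so it is bounded below and satisfies (1).

By internal convergence, the points $p^i$ are within $\rho$ of each other. By external convergence, each is within $\rho$ of one of the sets $W,S_1,\dots,S_m$. This is the same set for all processes, since the sets are more than $3\rho$ apart.

If the set is $W$, then $\|\Phi(p^i)\|\le\gamma$ for every $i$, and Lemma 1 shows that the outputs are defined and correct. If it is $S_l$, all processes output the same vertex of $\Delta(v_l)$. The weight of $v_l$ in $\theta^i$ is at least $1/|V|-\gamma-\rho>0$, so $v_l\in s$ and $\Delta(v_l)\subseteq\Delta(s)$.

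For $d=0$, take $\sqrt{2q}\le\gamma$, omit Lines 4–6, and use $p^i=\theta^i$. ∎

## 6 Impossibility of Solving Tasks without a Span

Fix an algorithm that solves the task using countably many regularized objects. Object $a$ has parameters $d_a,L_a,\epsilon_a,\delta_a,\sigma_a,R_a$, and $B_a\subseteq\mathbb R^{d_a}$ is the closed ball of radius $R_a$ around 0.

Single-writer registers readable by all processes implement both the links and the memories of the clusters. We may therefore assume that step 0 of a process obtains its input, and that every later step is a read, a write, an invocation, or a final output.

We associate an execution $E(p)$ with every point $p=(\theta,(x_a)_a)$ of the compact space
$$\mathcal P=X\times\prod_aB_a .$$
Here $\theta$ determines the inputs, and $x_a$ is a guess for the response of object $a$.

**Constants.** Let $\zeta_a=(\sqrt{\epsilon_a}-2\sigma_a)/6$. Fix a rational $\omega_a>0$ with $\omega_a\sqrt{d_a}\le\min\{\sqrt{\delta_a}/2,\ \zeta_a/L_a\}$. Choose the following constants so that all the real numbers involved, of which there are countably many, are algebraically independent over $\mathbb Q$:

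- a weight $w_{i,v}\in(1,2)$, for each process $i$ and vertex $v\in V$;
- a delay $\ell_{i,k}\in(2,3)$, for each $i$ and $k\ge1$;
- a shift $u_{i,a}\in\mathbb R^{d_a}$, for each $i$ and $a$;
- an offset $c_a\in\mathbb R^{d_a}$ with $\|c_a\|\le\zeta_a$, for each $a$.

For every possible input $Q$ of $a$, fix a polynomial map $G_{a,Q}$ with rational coefficients that is within $\zeta_a$ of $\nabla Q(x)+3\zeta_ax/R_a$ on $B_a$. Using (1),
$$\|G_{a,Q}-c_a-\nabla Q\|\le5\zeta_a\ \text{ on }B_a,\qquad \langle G_{a,Q}(x)-c_a,x\rangle>0\ \text{ on }\partial B_a. \tag{3}$$
Applying (1) at the point of $\partial B_a$ in the direction of $-\nabla Q(0)$ gives $\|\nabla Q(0)\|\le L_aR_a$. Hence the maps $G_{a,Q}$ are bounded on $B_a$, uniformly in $Q$.

**The execution $E(p)$.** Step $k$ of process $i$ has a time $t_{i,k}$ and a *margin* $m_{i,k}\in[0,1]$, where
$$t_{i,0}=1,\qquad t_{i,k+1}=t_{i,k}+\ell_{i,k+1}+1/m_{i,k}. \tag{4}$$
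If the margin is zero, the step never completes and the process is *blocked*. Steps that are never reached have time $\infty$. Outcomes and margins are as follows, with all margins truncated at 1.

- *Input.* The input is the vertex $v$ that maximizes $w_{i,v}\theta_v$. The margin is the difference between the two largest such products, or 1 if $|V|=1$.
- *Write or output.* The margin is 1.
- *Read.* The read returns the current value of the register. The margin is the distance in time to the nearest write by any process, earlier or later.
- *Invocation of $a$ with $Q$.* Consider the cubical grid with vertices $u_{i,a}+\omega_a\mathbb Z^{d_a}$. If $x_a$ lies on the boundary of a cell, the margin is zero. Otherwise, let $y$ be the center of its cell. If $\|\nabla Q(y)\|\le\sqrt{\epsilon_a}-\sigma_a$, the response is $y$, and the margin is the distance from $x_a$ to the boundary of the cell. If not, the invocation is *refused* and the margin is zero.

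This definition is not circular. A step before time $H+1$ has its predecessor before time $H-1$, and the outcome and margin of the predecessor depend only on steps before time $H$.

Order the steps by time, and regard blocked processes as crashed. The responses of $a$ are within $\sqrt{\delta_a}/2$ of $x_a$, and they satisfy external convergence for every input that keeps the promise. By induction on its prefixes, $E(p)$ is a legal execution, in which the promises are kept. Its inputs lie in $\operatorname{supp}\theta$, so its outputs, if any, form a simplex of $\Delta(\operatorname{supp}\theta)$.

**Lemma 4.** *Each $t_{i,k}:\mathcal P\to[1,\infty]$ is continuous. The state of $i$ before step $k$, and hence the operation of that step, is locally constant where $t_{i,k}<\infty$.*

*Proof.* We show by induction on the integer $H\ge1$ that, for all $i$ and $k$, the function $\min\{t_{i,k},H\}$ is continuous and the state is locally constant on $\{t_{i,k}<H\}$. This is trivial for $H=1$, and for $k=0$.

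Assume it for $H$, and consider step $k+1$ near a point $p$. If $t_{i,k}(p)\ge H-1$, then $t_{i,k+1}\ge H+1$ near $p$, since $\ell_{i,k+1}>2$. Otherwise, near $p$ the time $t_{i,k}$ is continuous and the operation of step $k$ is constant. If this operation is an output, there is no step $k+1$.

In the other cases, the margin is continuous near $p$. This is immediate except for a read. The margin of a read is a minimum of finitely many terms, one for each step $(j,l)$ with $l\le H$. The term is $\min\{1,|t_{i,k}-t_{j,l}|\}$ if that step is a write before time $H$, and it is 1 otherwise. Each term is continuous by the induction hypothesis, since $H-t_{i,k}>1$.

The outcome of a step is locally constant wherever its margin is positive. The claim for $H+1$ now follows from (4). ∎

Let $t_a$ be the time of the first invocation of $a$ in $E(p)$, counting invocations that never complete. Define
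$$\Phi_a(p)=\frac1{t_a}\sum_{(Q,t)}\max\{0,1+t_a-t\}\,\big(G_{a,Q}(x_a)-c_a\big),\qquad \Psi(p)=\sum_{(o,t)}\frac{e_o}{t}.$$
The first sum ranges over the invocations of $a$, with input $Q$ and time $t$. The second ranges over the output steps, with value $o$ and time $t$. Empty sums are zero.

Both maps are continuous. Each sum has at most $n$ terms, and a term that is present at $p$ varies continuously, by Lemma 4. A term that is absent at $p$ can appear nearby only at a time that tends to infinity, so its contribution tends to zero.

The equation $\Phi_a(p)=0$ says that the guess $x_a$ is consistent with the execution it produces. The key lemma shows that consistent guesses lead to an output.

**Lemma 5.** *If $\Phi_a(p)=0$ for every $a$, then $\Psi(p)\neq0$.*

*Proof.* First, no invocation is refused. Suppose that $a$ is invoked with $Q$. Since $\Phi_a(p)=0$, a convex combination of vectors $G_{a,Q'}(x_a)-c_a$ vanishes, where the $Q'$ are inputs of $a$. By (3) and the promise, each of these vectors is within $5\zeta_a+\sigma_a$ of $\nabla Q(x_a)$. So the center $y$ of the cell satisfies
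$$\|\nabla Q(y)\|\le\|\nabla Q(x_a)\|+\zeta_a\le\sigma_a+6\zeta_a=\sqrt{\epsilon_a}-\sigma_a .$$

Suppose now that some $f+1$ processes are blocked. For each such process $i$ we *mark* one constant, according to the step $k$ that blocks it.

1. For an input step, $w_{i,v}\theta_v=w_{i,v'}\theta_{v'}>0$ for some $v\ne v'$. Mark $w_{i,v}$.
2. For a read, $t_{i,k}$ equals the time of a write. Mark $\ell_{i,k}$.
3. For an invocation of $a$, some coordinate of $x_a-u_{i,a}$ lies in $\omega_a\mathbb Z$. Mark that coordinate of $u_{i,a}$.

Choose $H$ larger than the times of these $f+1$ steps, and let $A$ be the finite set of objects with $t_a<H$. Mark also all coordinates of $c_a$, for $a\in A$. With $D=\sum_{a\in A}d_a$, there are $f+1+D$ marked constants. They are algebraically independent over the field $\mathbb F$ generated by the unmarked constants.

Let $\mathbb F'$ be generated over $\mathbb F$ by the coordinates of $\theta$ and of $x_a$, for $a\in A$. At most $f+1$ coordinates of $\theta$ are nonzero, and they sum to 1. Hence $\mathbb F'$ has transcendence degree at most $f+D$ over $\mathbb F$. We reach a contradiction by showing that $\mathbb F'$ contains every marked constant.

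We claim that every step before time $H+1$, other than the reads in case 2, has its time in $\mathbb F'$. Use induction on time and (4). The delay of the step is unmarked. Its predecessor occurs before time $H-1$ and completes, so the time of the predecessor is in $\mathbb F'$. The margin of the predecessor is obtained by field operations from rational numbers and one of the following:

- $\theta$ and the weights of the process;
- $x_a$ and the shift of the process for $a$, where $a\in A$;
- the time of the predecessor and the time of a write at most one unit later.

These weights and shifts are unmarked, because the process is not blocked at the predecessor and invokes each object at most once. The write precedes the step under consideration, so its time is in $\mathbb F'$. This proves the claim.

The equations in cases 1–3, together with (4) in case 2, now place their marked constants in $\mathbb F'$. For $a\in A$, the equation $\Phi_a(p)=0$ expresses $c_a$ as a weighted average of the vectors $G_{a,Q}(x_a)$. The nonzero weights involve only invocation times before $H+1$, so the coordinates of $c_a$ lie in $\mathbb F'$ as well. This is the desired contradiction.

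Thus at most $f$ processes crash in $E(p)$. Since $f<n$, some process outputs. ∎

**Theorem 3.** *A task that is solvable with regularized SGD objects of total dimension at most $d$ has a $d$-span. A task that is solvable with countably many regularized SGD objects has a $d$-span for some finite $d$.*

*Proof.* By Lemma 5, the open sets $\{\Psi\ne0\}$ and $\{\Phi_a\ne0\}$ cover $\mathcal P$. By compactness, the objects $a$ in some finite set $A_0$ suffice. Fix $x_a=0$ for $a\notin A_0$.

For $x\in\prod_{a\in A_0}\mathbb R^{d_a}$, let $\bar x$ be the nearest point of $\prod_{a\in A_0}B_a$, and put
$$\Phi(\theta,x)=\big(\Phi_a(\theta,\bar x)\big)_{a\in A_0}+x-\bar x .$$
This map is continuous, and $\Phi-x$ is bounded. If $x_a\notin B_a$, then by (3) block $a$ of $\Phi$ has a positive inner product with $\bar x_a$. So at a zero of $\Phi$ we have $x=\bar x$ and $\Phi_a=0$ for all $a\in A_0$, and therefore $\Psi\ne0$.

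The map $h=\Psi/\|\Psi\|_1$ is then continuous on $\Phi^{-1}(0)$, and $h(\theta,x)\in\Delta(\operatorname{supp}\theta)$. This is a span of dimension $\sum_{a\in A_0}d_a$. ∎

## 7 Tasks Solved by Regularized SGD

In this section $f\le f^*$, and all objects are regularized. By Theorems 2 and 3, **a task is solvable with total dimension at most $d$ if and only if it has a $d$-span.** We begin by showing that the objects add power to the model.

**Corollary 1.** *For a large enough radius, a one-dimensional regularized SGD object has no deterministic implementation that tolerates one crash, even within a single cluster.*

*Proof.* Let $I=[0,4]$ and $O=[0,8]$ be paths with integer vertices. Let $\pi:O\to I$ be the simplicial map with successive values $0,1,2,3,2,1,2,3,4$, and let $\Delta(s)=\pi^{-1}(s)$. Extend $\pi$ to $\mathbb R$ with slope 1. Then $\Phi(\theta,x)=\pi(x)-\theta$ and $h(\theta,x)=x$ form a $1$-span.

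Substituting an implementation of the object into Algorithm 1 would solve this task with no objects, and so give a $0$-span $h$. We have $h(0)=0$, and the four edges of $I$ are mapped into
$$[0,1]\cup\{5\},\qquad[1,2]\cup[4,6],\qquad[2,4]\cup[6,7],\qquad\{3\}\cup[7,8].$$
Continuity forces $h(1)=1$, $h(2)=2$, $h(3)=3$, and then $h(4)=3$. But $\Delta(4)=\{8\}$. ∎

Next, we describe spans in terms of homotopy. Let $B^d$ be the closed unit ball. The *$d$-fold suspension* of a nonempty complex $Y$ is its join with the sphere $S^{d-1}$:
$$\Sigma^dY=\{(x,(1-\|x\|)y):x\in B^d,\ y\in Y\}.$$
A map $\alpha$ induces a map $\Sigma^d\alpha$ by acting on $y$. A *$d$-suspended map* for a task is a continuous $F:X\times B^d\to\Sigma^dO$ that equals $(x,0)$ when $\|x\|=1$, and sends $s\times B^d$ into $\Sigma^d\Delta(s)$ for every simplex $s$ of $X$.

**Lemma 6.** *A task has a $d$-span if and only if it has a $d$-suspended map.*

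*Proof.* Given $F=(\Phi,\Psi)$, extend $\Phi$ by $x$ outside $B^d$, and let $h=\Psi$ on its zeros.

Conversely, given a span, take $U_j$ and $o_j$ from Lemma 1. Let $\Psi=\sum_j\psi_je_{o_j}$, where $\psi_j\ge0$ is continuous and is positive exactly on $U_j$. By Lemma 1(b), the support of $\Psi(\theta,x)$ is empty or a simplex of $\Delta(\operatorname{supp}\theta)$.

Cut off $\Phi-x$ outside a large ball, which does not change $Z$. Now $(\Phi,\Psi)$ never vanishes, and it equals $(x,0)$ for $\|x\|\ge r$, for some $r$. Let $F(\theta,x)$ be the value of $(\Phi,\Psi)/(\|\Phi\|+\|\Psi\|_1)$ at $(\theta,rx)$. ∎

Call a task a *filling task* if $I$ is a $k$-simplex with $1\le k\le f$, if $\Delta(I)=O$, and if $\Delta(s)$ is contractible for each proper face $s$. Extending face by face gives a map $\alpha:\partial I\to O$ with $\alpha(s)\subseteq\Delta(s)$.

Up to homotopy equivalence, every map from $S^{k-1}$ to a finite complex arises in this way. To see this, take for $O$ the triangulated mapping cylinder of a simplicial approximation, and for $\Delta(s)$ the subdivided face $s$.

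**Theorem 4.** *A filling task is solvable with total dimension at most $d$ if and only if $\Sigma^d\alpha$ is null-homotopic.*

*Proof.* Define $F_0$ on the sphere $\partial(I\times B^d)$ to be $(x,0)$ when $\|x\|=1$, and $(x,(1-\|x\|)\alpha(\theta))$ when $\theta\in\partial I$. Any extension of $F_0$ to a map $I\times B^d\to\Sigma^dO$ is a $d$-suspended map.

Conversely, the restriction of a $d$-suspended map to this sphere is homotopic to $F_0$. The homotopy is constant where $\|x\|=1$, and is built face by face inside the contractible spaces $\Sigma^d\Delta(s)$. So the task is solvable exactly when $F_0$ is null-homotopic.

Finally, $F_0=\Sigma^d\alpha\circ\chi$, where $\chi(\theta,x)=(x,(1-\|x\|)\theta)$ maps $\partial(I\times B^d)$ onto the sphere $\Sigma^d\partial I$. The map $\chi$ is a homeomorphism over the open set $\|x\|<1$. It therefore has degree $\pm1$, and is a homotopy equivalence. ∎

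**Corollary 2.**

1. *No collection of objects solves $k$-set agreement for $k\le f$. In particular, the consensus number of the objects is 1.*
2. *For $f\ge2$, loop agreement on a connected complex $O$ is solvable if and only if the loop is zero in $H_1(O;\mathbb Z)$. One object of dimension one then suffices.*
3. *For $f\ge4$, no collection of objects solves the filling task of the Hopf map $S^3\to S^2$, although this map is zero on reduced homology.*
4. *For every $d\ge1$ and all large enough $f$, some task is solvable with one object of dimension $d$, but not with total dimension $d-1$.*

*Proof.* (1) With $k+1$ input values, $k$-set agreement is the filling task of the identity of $S^{k-1}$. Its suspensions are identities of spheres, and these are not null-homotopic.

(2) Loop agreement is the filling task with $k=2$ in which $\alpha$ is the loop. For $d\ge1$, the space $\Sigma^dO$ is $d$-connected. The Hurewicz theorem gives $\pi_{d+1}(\Sigma^dO)\cong H_1(O;\mathbb Z)$, and $\Sigma^d\alpha$ corresponds to the class of the loop.

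(3) No iterated suspension of the Hopf map is null-homotopic [13, Section 4.L].

(4) We use three classical facts about the Whitehead square $[\iota,\iota]\in\pi_{2m-1}(S^m)$:

- Its suspension is zero [13].
- It is nonzero for $m\ne1,3,7$ [1].
- It is an $r$-fold suspension if $S^m$ has $r$ linearly independent tangent vector fields [20].

By the Hurwitz–Radon construction, $S^m$ has $d-1$ such fields when $m+1$ is a large enough power of 2. Take such an $m>7$, write $[\iota,\iota]=\Sigma^{d-1}\alpha$, and use the filling task of $\alpha$. ∎

For a fixed number of crashes the hierarchy is finite, and its top level is decidable. The proof is in Appendix A.

**Theorem 5.** *A colorless task that is solvable with regularized SGD objects is solvable with one object of dimension $f+1$. Given the task and $f$, it is decidable whether this is the case.*

## 8 Summary

We determined which colorless tasks can be solved from agreement on an approximately stationary point. Without regularization, this problem is as strong as consensus. With regularization, $d$ learning parameters have exactly the effect of $d$ suspensions.

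Our results concern guarantees that hold in every execution. They are consistent with the algorithm of [3], whose guarantees hold in expectation, and Corollary 1 shows that some such relaxation is needed even when the system cannot partition.

Two questions remain open. The hierarchy in Corollary 2 counts total dimension, and we do not know whether many one-dimensional objects can replace one object of higher dimension. We also have no characterization for tasks, such as renaming, that depend on process identities.

## A Additional Proofs

*Proof of Lemma 2.* For $p\in K$, the field is nonzero at $\varphi_{1/2}(p)$. The flow-box theorem gives a compact transversal disc $D$ through this point, and a number $r\in(0,1/4)$, with two properties. The map $(y,t)\mapsto\varphi_t(y)$ is injective on $D\times[0,r]$, and every point near $p$ reaches $D$ at a time in $(1/4,3/4)$. By compactness, finitely many pairs $(D_l,r_l)$ serve all of $K$. By injectivity, successive visits of an orbit to any set $\varphi_t(D_l)$ are more than $r_l$ apart in time.

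We process the discs in order. Each disc $D_l$ is replaced by finitely many sets $\varphi_t(N)$ with $t\in(0,r_l)$, where the compact sets $N\subseteq D_l$ cover $D_l$.

Let $y\in D_l$. Its orbit meets the previously chosen sets at only finitely many times in $(0,r_l)$. So there are a compact neighborhood $N_y$ of $y$ in $D_l$, and an open interval $J_y\subseteq(0,r_l)$, such that for all $t\in J_y$ the set $\varphi_t(N_y)$ avoids the previous sets and has diameter less than $\gamma$.

Cover $D_l$ by finitely many $N_y$, and choose distinct times $t_y\in J_y$. The sets $\varphi_{t_y}(N_y)$ are pairwise disjoint, by injectivity. An orbit that reaches $D_l$ before time $3/4$ meets one of them before time 1. ∎

*Proof of Theorem 5.* We first show that for $d\ge f+1$, a $(d+1)$-suspended map yields a $d$-suspended map.

For a nonempty complex $Y$, let $\Lambda_d(Y)$ be the space of maps $B^d\to\Sigma^dY$ that equal $(x,0)$ on the boundary. A $d$-suspended map is the same as a map $X\to\Lambda_d(O)$ that sends each $s$ into $\Lambda_d(\Delta(s))$. Taking the join with $S^0$ defines a map $\Sigma:\Lambda_d(Y)\to\Lambda_{d+1}(Y)$, which is natural in $Y$.

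Fix a vertex $y$ of $Y$, and collapse the disc $\Sigma^d\{y\}$. This gives a weak equivalence from $\Lambda_d(Y)$ to the $d$-fold loop space of the reduced $d$-fold suspension of $Y$, and it turns $\Sigma$ into the usual suspension map. Since $\Sigma^dY$ is $(d-1)$-connected, Freudenthal's theorem [13, Corollary 4.24] shows that $\Sigma$ is a $(d-1)$-equivalence. That is, it is bijective on $\pi_j$ for $j<d-1$, and surjective for $j=d-1$.

Such maps have the homotopy extension and lifting property for CW pairs of dimension at most $d-1$ [23, Chapter 10]: a lift up to homotopy on the subcomplex extends, together with its homotopy. Apply this to the pairs $(s,\partial s)$ in order of increasing dimension, with $Y=\Delta(s)$. Since $\dim s\le f\le d-1$, we obtain a $d$-suspended map. With Lemma 6 and Theorems 2 and 3, this proves the first claim.

For decidability we use [10, Theorem 1.1]. Let $\mathcal A\subseteq\mathcal X$ and $\mathcal Y$ be finite diagrams of finite simplicial sets, where $(\mathcal X,\mathcal A)$ is cellular, every space in $\mathcal Y$ is $c$-connected for some $c\ge1$, and $\dim\mathcal X\le2c$. The theorem states that the set of homotopy classes of maps of diagrams extending a given map $\mathcal A\to\mathcal Y$ is computable. In particular, its emptiness is decidable.

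Take $d=f+3$, and model $B^d$ by a simplex. Over the face poset of $X$, let
$$\mathcal X(s)=s\times B^d,\qquad\mathcal A(s)=s\times S^{d-1},\qquad\mathcal Y(s)=\Sigma^d\Delta(s),$$
and let $\mathcal A\to\mathcal Y$ be the projection to $S^{d-1}$. The pair is cellular, because each simplex of $X\times B^d$ lies over a unique minimal face of $X$. The hypotheses hold with $c=f+2$, since $\dim\mathcal X\le2f+3$. The extensions are exactly the $d$-suspended maps, so their existence is decidable. ∎
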